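# LEARNING AUTOMATA THAT RETAIN ONLY RECENT REWARDS: TWO ACTIONS VERSUS THREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative reward strength automaton of Simha and Kurose stores the latest reward of each action, a probability vector and a step counter. We ask what can be learned by an automaton that stores the last $m$ rewards of each action and nothing else. Environments are stationary and have a unique best action, and the error is the long-run fraction of wrong selections.

With two actions, let $L<\infty$ be the largest likelihood ratio of the worse reward distribution to the better one. Every such automaton has error at least $1/(16m^2L^m)$ for one of the two orderings of the actions, while $1/(1+L^m)$ can be approached for both. For $m=1$ the optimum is exactly $1/(1+L)$.

With $K\ge3$ actions and $m=1$, one deterministic rule has error zero whenever the rewards have Riemann integrable densities on $[0,1]$. For $K\ge3$ and binary rewards with success probabilities in $(0,1)$, we attain error $\exp(-\Omega(2^{Km}/\sqrt m))$. The order of this exponent cannot be improved when the best action and another have success probabilities summing to one.

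## 1. Introduction

A learning automaton repeatedly selects one of $K$ actions, receives a random reward, and tries to concentrate on the action with the largest mean. Designs differ in what they remember. Estimator algorithms [16] summarize the whole history. Simha and Kurose [14] instead keep the latest reward of each action. Their algorithm $G1$ uses these $K$ numbers to adjust a probability vector, with a vanishing stepsize and a floor $q_{min}$. Their theorem states that the probability of the best action converges in probability to $1-(K-1)q_{min}$, and they propose longer partial histories as an extension. It is natural to ask how far this economy can be pushed. Are the probability vector, the stepsize and the floor needed, or can the retained rewards do all the work?

Other restrictions on memory have a long history. Cover and Hellman [3] found the least error of a two-action automaton with finitely many freely writable states, and Cover [2] showed that a clock removes this error. Robbins [11], followed by [9,12,15], let the automaton remember its last $m$ actions and rewards. The closest work to ours is that of Geiger, Eloy and Wyart [6]. In Robbins' model with two actions, and using a conjecture on necklaces, they obtain an error exponentially small in $2^m$ by writing information into the remembered actions. Our automata remember no actions, and every symbol they store is drawn by the environment. Separate reward buffers appear in [1], but they grow with time and are accompanied by counters. The limits of policies that compute a separate index from each action's history are studied in [7].

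In this paper we show that the answer depends on the number of actions. With two actions, no history of fixed length can replace the probability vector. We find the least possible error exactly for the most recent rewards, and within a factor $O(m^2)$ for histories of length $m$. Counting states, as in [3], gives only a doubly exponentially small lower bound for binary rewards and none for continuous rewards. With three or more actions and Riemann integrable reward densities, the most recent rewards alone suffice to select the best action with limiting frequency one. For three or more actions with binary rewards, we determine the order of the error exponent that can be guaranteed in all environments with success probabilities in $(0,1)$.

Section 2 gives the model. Section 3 contains the algorithms and results for S-Model (real-valued) rewards, and section 4 treats P-Model (binary) rewards. Section 5 interprets the results for routing, and section 6 concludes. Proofs are in the Appendix.

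## 2. Retained Reward Automata

An environment consists of distributions $F_1,\dots,F_K$ on $[0,1]$ with means $\mu_1,\dots,\mu_K$. Each selection of action $i$ returns an independent sample from $F_i$. We always assume that one action, denoted $*$, has strictly the largest mean. An *automaton of depth $m$* has the following parts.

- *Register* $i$ holds the last $m$ rewards of action $i$, oldest first. The registers are filled at the outset by sampling each action $m$ times, and these samples are not counted as steps.
- The *state* is the list $s=(s_1,\dots,s_K)$ of register contents. For $m=1$ it is the reward vector of [14].
- The *rule* is a Borel map from states to probability distributions on the actions. The same map is used at every step.

Let $N(n)$ be the number of suboptimal selections in the first $n$ steps. The *error* of the automaton is

$$e=E\Big[\limsup_{n\to\infty}N(n)/n\Big].$$

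The cost of learning is measured in [14] by the fractional reward ratio $FRR_n$, the total reward in $n$ steps divided by $n\mu_*$. By the strong law of large numbers, $FRR_n\to1$ almost surely if and only if $e=0$.

## 3. S-Model Algorithms

### 3.1 Using Rewards as Memory

While action $i$ is being selected, register $i$ is continually overwritten and the others are frozen. The state therefore wanders along a line parallel to the $i^{th}$ axis. Roughly speaking, a good automaton needs, for each action $i$, a line on which it almost always selects $i$.

With two actions these lines cross, and the automaton cannot obey both at the crossing. With three actions they can be skew. Two frozen registers can then carry a message while the third is sampled.

### 3.2 Selection Algorithms

The first algorithm is for two actions. It is a relative of Robbins' rule of switching after a run of failures [11]. Fix a Borel function $g:[0,1]\to[0,1]$, and for a register $x=(x_1,\dots,x_m)$ write $g(x)=\prod_j g(x_j)$.

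**Algorithm $R1$:** In state $(x,y)$, select action 1 with probability $g(y)/(g(x)+g(y))$, or with probability $1/2$ if the denominator is zero.

The second algorithm is for $K\ge3$ and $m=1$. It uses a fixed Borel map, constructed in section 7.2, that gives each reward a *label*. A label is a finite binary string, and the *children* of a string $\sigma$ are $\sigma0$ and $\sigma1$. Actions are numbered cyclically. We say that *link $j$ holds* if the label of $s_j$ is a child of the label of $s_{j-1}$. The state is in *phase $j$* if link $j$ fails and the $K-2$ links $j+2,\dots,j+K-1$ hold. Lemma 5 shows that a state is in at most one phase.

**Algorithm $R2$:**

(i) If the state is in phase $j$, select action $j$.

(ii) If it is in no phase, select the smallest $j\in\{2,\dots,K\}$ whose link fails.

The phase circulates like the token in Dijkstra's self-stabilizing ring [5], and a growing string is handed from register to register. The labels are arranged so that each new bit estimates a mean reward, and so that the handover is very slow at the action that appears best.

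### 3.3 Convergence

Let $F$ and $G$ be distributions on $[0,1]$, with $F$ having the larger mean. Assume that $G$ has a bounded density with respect to $F$, and let $L>1$ be its essential supremum. For a two-action automaton, let $e_1$ and $e_2$ be the errors in the environments $(F,G)$ and $(G,F)$. Let $e^*(m)$ be the infimum of $\max(e_1,e_2)$ over all automata of depth $m$, including those designed with knowledge of $F$ and $G$.

**THEOREM 1:** Under these assumptions $e^*(1)=1/(1+L)$, and for every $m\ge1$,

$$\frac1{16m^2L^m}\le e^*(m)\le\frac1{1+L^m}.$$

PROOF: (see Appendix)

The lower bound on the left also holds when the error is defined as $\limsup E[N(n)]/n$. Thus, with two actions and a sufficiently small $q_{min}$, no automaton of a given depth can reproduce the guarantee stated for $G1$.

For comparison, an automaton with $M$ freely writable states can approach an error of at most $1/(1+L^{M-1})$ [3]. Two retained real numbers are therefore worth no more than one bit. For fixed $L$, two histories of length $m$ are worth no more than $\log_2m+O(1)$ bits.

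**THEOREM 2:** Let $K\ge3$, and let $\psi$ be a nondecreasing unbounded function on $[0,\infty)$. There is a labeling, depending only on $K$ and $\psi$, with the following property. If each $F_i$ has a Riemann integrable density and the best action is unique, then from any initial state algorithm $R2$ satisfies $N(n)=o(\psi(n))$ almost surely. In particular, for $\psi(n)=n$, we have $FRR_n\to1$ almost surely.

PROOF: (see Appendix)

Arbitrarily slow almost sure growth of $N(n)$ is known for policies with unrestricted memory [4]. Algorithm $R2$ achieves it with a deterministic function of the most recent rewards.

## 4. P-Model Results

Now let the rewards be 0 or 1, with every $\mu_i\in(0,1)$. For two actions with means $p>q$, Theorem 1 applies with $L=(1-q)/(1-p)$. Its upper bound is then attained by $R1$ with $g(x)=1-x$, which needs no knowledge of $p$ and $q$. So the best value of $\ln(1/e)$ has order $m$. With a third action it is exponentially larger.

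**THEOREM 3:** Fix $K\ge3$.

(a) There is a sequence of automata, one of each depth $m$, with the following property. For every $\mu\in(0,1)^K$ with a unique best action there is a $c>0$ such that, for all large $m$,
$$e\le\exp\big(-c\,2^{Km}/\sqrt m\big).$$

(b) Let $\mu\in(0,1)^K$ have unique best action 1, with $\mu_2=1-\mu_1$. Obtain $\mu'$ by exchanging $\mu_1$ and $\mu_2$, and put $\gamma=\ln(\mu_1/\mu_2)$. For all large $m$, every automaton of depth $m$ satisfies
$$e\ge\tfrac12\exp\big(-9\gamma\,2^{Km}/\sqrt m\big)$$
in at least one of the environments $\mu$ and $\mu'$.

PROOF: (see Appendix)

In part (a) the automaton spends nearly all its time on $K$ skew lines. Each line is entered only after one particular sequence of rewards, whose length is a constant fraction of the number of states. The use of rarely exited states is due to Hellman and Cover [8].

## 5. Applications To Routing

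As in [14], let actions be routes, and let a reward be the reliability report returned for a message. Suppose that the source stores only the last $m$ reports for each route.

Take two routes whose reports have densities $\frac12+x$ and $\frac32-x$ on $[0,1]$, so that $L=3$, and let $m=1$. By Theorem 1, every routing rule has error at least $1/4$ for one of the two orderings of the routes. Now add a third route whose reports are uniform on $[0,0.1]$. It is much worse than either of the others. Nevertheless, by Theorem 2, the source can now send a fraction tending to one of its messages on the best route. The added route is useful only because its register provides storage.

The same effect occurs with binary acknowledgments. For two routes with success probabilities $0.9$ and $0.8$, the error is at least $2^{-m}/(16m^2)$ for one ordering. Adding a route with success probability $0.01$ makes an error of $\exp(-c\,8^m/\sqrt m)$ attainable for all orderings and large $m$.

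## 6. Conclusions

We have asked how much of a relative reward strength automaton can be discarded. With two actions, something beyond a fixed number of retained rewards is necessary. With three or more actions and Riemann integrable densities, the most recent rewards suffice.

These results concern long-run behavior in stationary environments. Algorithm $R2$ reads rewards to unlimited precision, and both constructions for $K\ge3$ learn extremely slowly. They mark what is possible and are not proposed for practical use. We have not determined whether the factor $m^2$ in Theorem 1 can be removed.

## 7. Appendix

The three theorems are proved independently, each after its lemmas.

### 7.1 Two Actions

We use the following notation.

1. $\pi(x,y)$ is the probability of selecting action 1 in state $(x,y)$.
2. $X_i$ is register 1 after $i$ selections of action 1, and $Y_k$ is register 2 after $k$ selections of action 2.
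3. $U_{i,k}$ are independent uniform variables. In state $(X_i,Y_k)$ the automaton selects action 1 exactly when $U_{i,k}\le\pi(X_i,Y_k)$.
4. $F^m$ and $G^m$ are product measures, and $\Lambda=L^m$. Thus $G^m\le\Lambda F^m$.

**LEMMA 1:** $e^*(m)\le1/(1+L^m)$.

PROOF: Take $1<L'<L$, and run $R1$ with $g$ the indicator of $\{dG/dF>L'\}$. Then $a=\int g\,dF>0$ and $b=\int g\,dG\ge L'a$.

Consider the environment $(F,G)$. In state $(x,y)$, score $g(x)$ if action 1 is selected and $-g(y)$ otherwise. The scores are bounded and have conditional mean zero, so their sum over $n$ steps is almost surely $o(n)$. The sequences $g(X_i)$ and $g(Y_k)$ are stationary and $m$-dependent, with means $a^m$ and $b^m$. Hence
$$(n-N(n))a^m-N(n)b^m=o(n).$$
It follows that $e_1\le1/(1+L'^m)$, and $e_2=e_1$ by symmetry. Let $L'\to L$. □

**LEMMA 2:** If $m=1$, then $e_1+e_2\ge2/(1+L)$.

PROOF: We run both environments on one lattice. Draw all the $X_i$ and all the $Y_k$ independently from $F$. Independently mark column $i$ with probability $L^{-1}(dG/dF)(X_i)$, and mark row $k$ with probability $L^{-1}(dG/dF)(Y_k)$. The marked values are independent samples from $G$, and the marks have limiting frequency $1/L$. At site $(i,k)$ put an arrow pointing east if $U_{i,k}\le\pi(X_i,Y_k)$, and north otherwise.

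Two paths start at $(0,0)$. Path $A$ follows the arrow when it is in a marked row, and otherwise moves north. Its moves from marked rows are a run of the automaton in $(F,G)$. Path $B$ follows the arrow when it is in a marked column, and otherwise moves east. Its moves from marked columns are a run in $(G,F)$.

If the paths are at the same site and $A$ moves east, then the arrow points east, so $B$ also moves east. Hence their heights after $t$ lattice moves satisfy $k_A(t)\ge k_B(t)$.

On each sample path, choose a subsequence along which $k_A/t\to z$ and $k_B/t\to z'\le z$. Along it, run $A$ makes $(1-z)t+o(t)$ optimal selections and $zt/L+o(t)$ suboptimal ones. Its suboptimal fraction tends to
$$f(z)=\frac z{z+L(1-z)}.$$
Likewise that of run $B$ tends to $f(1-z')$. Since $f$ is increasing and convex, the two limits sum to at least $2f(1/2)=2/(1+L)$. So do the upper limits of the two fractions, and we take expectations. □

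**LEMMA 3:** For every $m$, at least one of the two environments has $\limsup E[N(n)]/n\ge1/(16m^2\Lambda)$.

PROOF: Put $\epsilon=1/(16m^2\Lambda)$ and $\kappa=m\epsilon\Lambda=1/(16m)$. If the claim fails, we can fix $n\ge m$ such that, in both environments,
$$m+E[N(n)]\le\epsilon n,\qquad E[N(3n)]\le3\epsilon n.$$
Define
$$h(y)=\max\Big\{\frac mn,\int(1-\pi(x,y))F^m(dx)\Big\},\qquad v(x)=\max\Big\{\frac mn,\int\pi(x,y)F^m(dy)\Big\}.$$

In $(F,G)$, let $n\alpha(B)$ be the expected number of steps $t\le n$ at which action 1 is selected while register 2 lies in $B$. In $(G,F)$, let $n\beta(B)$ be the expected number at which action 2 is selected while register 1 lies in $B$. The measures $\alpha$ and $\beta$ have total masses in $[1-\epsilon,1]$.

*Step 1.* We show that
$$h(y)\,\alpha(dy)\le m\epsilon\,G^m(dy),\qquad v(x)\,\beta(dx)\le m\epsilon\,G^m(dx).\tag{1}$$
By symmetry it suffices to work in $(F,G)$. Suppose that register 2 has just become $Y_k$ and register 1 is $X_i$. The contents $X_{i+m},X_{i+2m},\dots$ are fresh independent samples from $F^m$. Each, if reached, ends the run of action 1 with probability $\int(1-\pi(x,Y_k))F^m(dx)$. So the length of this run, truncated at $n$, has conditional mean at most $m/h(Y_k)$. Therefore
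$$n\int_Bh\,d\alpha\le m\sum_{k\ge0}\Pr[N(n)\ge k,\ Y_k\in B].$$
Each term with $k<m$ is at most $G^m(B)$. For $k\ge m$, enlarge the first event to $\{N(n)\ge k-m+1\}$. This event is decided before any reward in $Y_k$ is seen, so it is independent of $Y_k$. The sum is thus at most $(m+E[N(n)])G^m(B)$, which proves (1).

*Step 2.* We bound the runs of action 2 in $(F,G)$ from above. Suppose that step $t\le n$ selects action 1 and produces the state $(X_i,Y_k)$. Let $W_t$ be the least $j\ge0$ such that
$$U_{i+m,k+j}\le\pi(X_{i+m},Y_{k+j}),$$
or $\infty$ if there is none. Before action 1 can be selected $m+1$ more times, action 2 must be selected at least $W_t$ times. The first $\min(W_t,n)$ of these selections occur by step $3n$, while the count of action 1 lies between $i$ and $i+m$. Different $t$ have different $i$, so
$$\sum_t\min(W_t,n)\le(m+1)N(3n).$$

Given the history through step $t$, the content $X_{i+m}$ has law $F^m$. The later rewards of action 2 and the variables $U_{i+m,\cdot}$ are independent of it and of that history. Write $W(x,y)$ for a variable with the law of $W_t$ given $X_{i+m}=x$ and $Y_k=y$. Taking expectations and dividing by $n$ gives
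$$\iint E[\min(W(x,y),n)]\,\alpha(dy)\,F^m(dx)\le6m\epsilon.\tag{2}$$

*Step 3.* We bound the same integral from below. Fix $x$, put $w=1/(8\Lambda v(x))\le n$, and let $\alpha_x$ be the restriction of $\alpha$ to $\{y:h(y)\ge v(x)\}$. By (1), $\alpha_x\le(m\epsilon/v(x))G^m$.

Let $y_j$ be the result of shifting $j$ fresh samples from $G$ into $y$. This operation preserves $G^m$, and $\int\pi(x,y)G^m(dy)\le\Lambda v(x)$. Hence $\int E[\pi(x,y_j)]\,\alpha_x(dy)\le\kappa$ for every $j$. For $j\ge m$ the integral is also at most $\Lambda v(x)$, because $y_j$ then has law $G^m$. Summing over $0\le j<w$, we obtain
$$\int\Pr[W(x,y)<w]\,\alpha_x(dy)\le m\kappa+w\Lambda v(x)=\tfrac3{16}.$$
So the inner integral in (2) is at least $w\,(\alpha\{h\ge v(x)\}-\frac3{16})^+$.

By (1), $F^m(dx)\ge v(x)\beta(dx)/\kappa$. Substituting in (2) gives
$$(\beta\times\alpha)\{h(y)\ge v(x)\}\le\tfrac3{16}+8\Lambda\kappa\cdot6m\epsilon=\tfrac3{16}+48\kappa^2\le\tfrac38.$$
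Exchanging the two actions and the two environments gives the same bound for $\{v(x)\ge h(y)\}$. These two sets cover all pairs, so $(1-\epsilon)^2\le3/4$. This is false, since $\epsilon\le1/16$. □

PROOF (of Theorem 1): By Fatou's lemma, $e\ge\limsup E[N(n)]/n$. The theorem now follows from Lemmas 1, 2 and 3. □

### 7.2 Three or More Actions with Densities

Write $|\sigma|$ for the length of a string, and $A_\sigma$ for the set of rewards with label $\sigma$.

**LEMMA 4:** There is a decreasing sequence $\eta_k\in(0,1]$ with the following property. For any weights $\delta_\sigma\in(0,1]$, there is a Borel labeling such that every distribution $F$ with a Riemann integrable density and mean $\mu$ satisfies
$$F(A_{\sigma1})=\delta_\sigma\eta_{|\sigma|}(\mu+o(1)),\qquad F(A_{\sigma0})=\delta_\sigma\eta_{|\sigma|}(1-\mu+o(1))$$
uniformly in $\sigma$ as $|\sigma|\to\infty$. Moreover $F(A_{\sigma0}\cup A_{\sigma1})>0$ for every $\sigma$.

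PROOF: Let $\mathcal I_l$ be the partition of $[0,1]$ into $l+1$ equal intervals. Choose disjoint compact nowhere dense sets $Z_0,Z_1,\dots$ such that $Z_l$ has positive Lebesgue measure in every $I\in\mathcal I_l$. This can be done inductively: the earlier sets miss an open subinterval of each $I$, and we place a Cantor set of positive measure there.

Choose $\epsilon_l>0$ such that $\sum_l\epsilon_l\le1$ and $2^{l+1}\epsilon_l|I|\le|Z_l\cap I|$ for all $I\in\mathcal I_l$. Put $\eta_k=\sum_{l\ge k}\epsilon_l$.

For each $l$, each $I\in\mathcal I_l$ and each of the fewer than $2^{l+1}$ strings with $|\sigma|\le l$, take two Borel pieces of $Z_l\cap I$ with measures
$$\delta_\sigma\epsilon_l\int_Ix\,dx\qquad\text{and}\qquad\delta_\sigma\epsilon_l\int_I(1-x)\,dx.$$
There is room for all the pieces to be disjoint. Label them $\sigma1$ and $\sigma0$ respectively, and give every remaining reward the empty label.

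The pieces of $Z_l$ labeled $\sigma1$ and $\sigma0$ have total $F$-measures $\delta_\sigma\epsilon_l(\mu+r)$ and $\delta_\sigma\epsilon_l(1-\mu+r')$. Here $|r|$ and $|r'|$ are at most the difference between the upper and lower Riemann sums of the density on $\mathcal I_l$, which tends to zero. Summing over $l\ge|\sigma|$ gives the formulas. The terms with large $l$ give positivity. □

**LEMMA 5:** Algorithm $R2$ is well defined. Under the assumptions of Theorem 2, with a labeling from Lemma 4, it almost surely reaches a phase. It remains in phase $j$ until action $j$ returns a reward whose label is a child of the label of $s_{j-1}$, and it then enters phase $j+1$.

PROOF: In phase $j$, only links $j$ and $j+1$ can fail. Two distinct phases $j,j'$ would thus require $j'=j+1$ and $j=j'+1$ modulo $K$, which is impossible for $K\ge3$. Also, the $K$ links cannot all hold, since label lengths cannot increase all the way around a cycle. So a state in which links $2,\dots,K$ hold is in phase 1, and rule (ii) is well defined.

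Under rule (ii), selecting $j$ preserves links $2,\dots,j-1$ and the reward $s_{j-1}$. Each attempt establishes link $j$ with the same positive probability. Hence a phase is reached almost surely.

In phase $j$, the links $j+2,\dots,j+K-1$ do not involve register $j$, so they continue to hold. The phase therefore persists until link $j$ holds. At that moment link $j+1$ must fail, and the state is in phase $j+1$. □

PROOF (of Theorem 2): Number the bits of a string from 0. Let *round $r$* consist of the indices $rK,\dots,rK+K-1$. For a string of length at least $rK$, the *leader* of round $r$ is the residue class modulo $K$ having the most ones among bits $0,\dots,rK-1$. Ties go to the smallest residue. For $r\ge1$ put
$$b_r=K\sum_{l=1}^r\frac{l^2}{\eta_{(l+1)K}},$$
and choose $\theta_r\in(0,1]$ so small that $\psi(1/(r^2\theta_r))\ge r\,b_{r+1}$. Set $\delta_\sigma=\theta_r$ if $|\sigma|$ lies in a round $r\ge1$ and belongs to its leader. Otherwise set $\delta_\sigma=1$. Use the labeling that Lemma 4 gives for these weights.

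By Lemma 5, after finitely many steps the run divides into stages. In *stage $k$*, one action is sampled until the current string $\sigma$, of length $k$, is extended by bit $k$. The action used is $k+c$ modulo $K$, where $c$ is fixed once the first phase is reached.

Given the past, bit $k$ is 1 with probability $\mu_{k+c}+o(1)$, by Lemma 4. By the strong law for bounded martingale differences, the frequency of ones in each residue class tends to the mean of the corresponding action. The finitely many bits present at the first phase do not affect these limits. Thus, almost surely, the leader corresponds to the best action in all late rounds.

Given the past, the duration of stage $k$ is geometric. For large $k$ its parameter lies between $\delta_\sigma\eta_k/2$ and $2\delta_\sigma\eta_k$. So in a late round $r$:

- a stage outside the leader lasts longer than $r^2/\eta_{(r+1)K}$ with probability at most $2/r^2$, by Markov's inequality;
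- the leader's stage lasts less than $1/(r^2\theta_r)$ with probability at most $2/r^2$, by a union bound.

By the Borel-Cantelli lemma, only finitely many of these events occur. Hence there is an almost surely finite $C$ such that, for large $r$ and every step $n$ of round $r+1$, we have $n\ge1/(r^2\theta_r)$ and
$$N(n)\le C+b_{r+1}\le C+\psi(n)/r.$$
Therefore $N(n)=o(\psi(n))$. □

### 7.3 Three or More Actions with Binary Rewards

Put $M=2^{Km}$ and $\delta=\min_i\min(\mu_i,1-\mu_i)$. Throughout, $m$ is large, and implied constants may depend on $K$ and $\mu$. Let $d$ be the largest odd integer less than $m$, and let $\nu=2^{d-2}$. The first lemma is a known variant of de Bruijn's construction (see [13]), which we prove for completeness.

**LEMMA 6:** There is a cyclic binary sequence of length $2\nu$ whose windows of length $d$ are the words with a majority of ones, each occurring once. Its ones outnumber its zeros by $b=\binom{d-1}{(d-1)/2}=\Theta(2^m/\sqrt m)$.

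PROOF: Regard each of these $2\nu$ words as an edge from its first $d-1$ symbols to its last $d-1$ symbols. Every vertex $u$ has equal indegree and outdegree, since for each symbol $a$ the words $au$ and $ua$ have the same number of ones. Shifting in ones leads from every edge to $1^d$. So there is an Euler circuit, and it gives the sequence.

To count symbols, sum over the first symbols of the words. The contributions of $1u$ and $0u$ cancel unless only $1u$ is present. This happens exactly when $u$ has $(d-1)/2$ ones. □

**LEMMA 7:** Let $\omega=6/\nu<1$ and $T=3\omega^{-K}$. Put $v_j=1+\omega^j$ for $j<K$, and $v_K=1$. Consider the lattice path through the points $(\lfloor v_1t\rfloor,\dots,\lfloor v_Kt\rfloor)$ for real $t\in[0,T]$, with simultaneous increments made one at a time. No two of its points are congruent modulo $\nu$.

PROOF: Each point $x$ has a time $t$ with $v_jt-1\le x_j\le v_jt$ for all $j$. Suppose that a later point equals $x+\nu z$ for a nonzero integer vector $z$, and let $\tau\le T$ be the difference of their times. Then $|\nu z_j-v_j\tau|\le1$ for all $j$.

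Some $z_j$ is at least 1, so $\tau\ge(\nu-1)/2$ and $\omega\tau>2$. Comparing coordinates $j$ and $K$ shows that $\omega^j\tau$ is within 2 of a multiple of $\nu$ for each $j<K$.

Since $\omega^{K-1}T=\nu/2$, there is a first $j\in\{1,\dots,K-1\}$ with $\omega^j\tau\le\nu/2$. If $j>1$, then $\omega^j\tau>\omega\nu/2=3$. In either case $2<\omega^j\tau\le\nu/2$, a contradiction. □

We now define the parts of the automaton.

1. The windows of length $m$ of the sequence in Lemma 6 are *plus* words, and their complements are *minus* words. Each has a *position* modulo $2\nu$, and is *even* or *odd* accordingly. All other words are *broken*. A plus or minus word is determined by its first $d$ symbols, and also by its last $d$ symbols. Changing its last or first symbol therefore breaks it.

2. When a plus or minus register is sampled, one reward, called *right*, advances its position by one and preserves its sign. The other reward breaks it.

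3. For each action $i$, form a sequence of states in which register $i$ is plus and the others are minus. The positions start at zero and follow the path of Lemma 7 up to time $T-i$, making each move twice. Then register $i+1$ advances once, and finally register $i+2$ advances once. These states are distinct. For those with all registers even this is Lemma 7, and a state with one odd register determines the state before it.

4. The *line* $E_i$ consists of the states that agree with the last state of this sequence outside register $i$. *Ladder $i$* consists of the states strictly between the first and the last. The *gate* $g_i$ is the first state with the oldest symbol of register 1 changed. The first move of the sequence is in register 1, so selecting action 1 at $g_i$ has the same effect as selecting it at the first state.

5. $Q$ is the set of states with at least one broken register and at most one odd register. It contains the gates. In $Q$, action $k$ is *safe* if some register other than $k$ is broken and no register other than $k$ is odd. A safe action always exists, and it keeps the state in $Q$.

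The set $Q$, the ladders and the lines are pairwise disjoint. Ladder states have no broken register and at most one odd register, and different ladders have different signs. States on a line have at least two odd registers. Finally, for $i\ne j$ there is a third register $k$. The numbers $\lfloor v_k(T-i)\rfloor$ and $\lfloor v_k(T-j)\rfloor$ differ by at least 1 and at most $2K<\nu$, so $E_i$ and $E_j$ differ in register $k$.

**Algorithm $R3$:**

(i) At a gate, select uniformly among all $K$ actions. Every action except action 1 is safe there. Elsewhere in $Q$, select uniformly among the safe actions.

(ii) On a ladder, select the register that advances next.

(iii) On $E_i$, select action $i$, with one exception: if register $i$ is broken, select action $i+1$ with probability $\epsilon=\exp(-M^2)$.

(iv) In all other states, select uniformly among all actions.

PROOF (of Theorem 3(a)): A wrong reward on a ladder, or after action 1 at a gate, leads to $Q$. So does the exceptional move in (iii), since register $i$ stays broken and only register $i+2$ remains odd. Hence the union of $Q$, the ladders and the lines is closed. It is reached almost surely, because rule (iv) can overwrite every register with a broken word. Within it, $E_i$ is entered only by traversing ladder $i$ from $g_i$.

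Any gate can be reached from any state of $Q$ by $(K+1)m$ safe selections, as follows. First overwrite the register of a safe action with a broken word. Now at least two registers are broken and none is odd. Next overwrite register 1 with the gate's broken word. Finally overwrite the other registers in turn with the gate's even words.

Since $Q$ can be reached from every state, there is a single recurrent class. Its stationary law $\rho$ satisfies
$$\rho(g_i)\ge(\delta/K)^{(K+1)m}\rho(g_j)\quad\text{for all }i,j.\tag{3}$$

Let $w_i$ be the probability that all rewards from $g_i$ to $E_i$ are right. The stationary rate of entry into $E_i$ is $J_i=\rho(g_i)w_i/K$. It equals the rate of exit, which is $\epsilon$ times the mass of the states of $E_i$ with register $i$ broken. From anywhere on $E_i$, the chain is in such a state $m$ steps later with probability at least $(\delta/2)^m$. Therefore
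$$(\delta/2)^m\epsilon\,\rho(E_i)\le J_i\le\epsilon\,\rho(E_i).\tag{4}$$
By (3) and (4), $\rho(E_j)\le\exp(O(m))\,w_j/w_*$.

Let $w$ be the probability of right rewards along the whole doubled path of Lemma 7 when every register is minus. Making register $i$ plus complements its required rewards. This multiplies $w$ by $(\mu_i/(1-\mu_i))^{B_i}$, where $B_i$ is the excess of ones in $2\lfloor v_iT\rfloor$ consecutive symbols of the cyclic sequence. By Lemma 6,
$$B_i=b\lfloor v_iT\rfloor/\nu+O(\nu)=D(1+o(1)),\qquad D=bT/\nu=\Theta(M/\sqrt m).$$
The sequence leading to $E_i$ differs from the whole doubled path in $O(1)$ moves. Hence, for $j\ne*$,
$$\ln\frac{w_j}{w_*}=-D\Big(\ln\frac{\mu_*}{1-\mu_*}-\ln\frac{\mu_j}{1-\mu_j}+o(1)\Big),$$
and so $\rho(E_j)\le\exp(-\Omega(M/\sqrt m))$.

From each state $s$ in $Q$ or on a ladder, there is a path to $E_*$ that has at most $M$ moves and meets no line before its end. Each move has probability at least $\delta/K$, so $\rho(s)(\delta/K)^M\le J_*\le\epsilon$. The mass outside the lines is thus at most $M(K/\delta)^M\epsilon\le\exp(-M)$. We conclude that
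$$e\le\epsilon+\exp(-M)+\sum_{j\ne*}\rho(E_j)\le\exp(-cM/\sqrt m).\qquad\square$$

For part (b) we refine the method of [8], which orders the states by their likelihood ratios. Add a restart state to the chain. From any other state the chain moves there with probability $\xi\in(0,1)$, and from there it refills all the registers. The resulting chain is irreducible. Let $\rho$ and $\rho'$ be its stationary laws under $\mu$ and $\mu'$, and put $\lambda=\ln(\rho/\rho')$.

**LEMMA 8:** For large $m$, uniformly in $\xi$ and in the automaton, $\max\lambda-\min\lambda\le9\gamma M/\sqrt m$.

PROOF: Write rewards as $\pm1$. For a register $y$, let $\bar y$ be the average of its entries, and let $\phi(y)=\sum_k(k/m)y_k$. If shifting in a reward $u$ produces $y'$, then
$$u=\phi(y')-\phi(y)+\bar y.\tag{5}$$
Put $r(s)=\gamma(|\bar s_1|+|\bar s_2|)$. By the Cauchy-Schwarz inequality,
$$\sum_sr(s)\le2\gamma M/\sqrt m.\tag{6}$$

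A transition with reward $u$ has log likelihood ratio $\gamma u$ for action 1, $-\gamma u$ for action 2, and zero for other actions. Transitions into and out of the restart state have log likelihood ratio $O(m)$. Let $Z$ be a set of states that excludes the restart state, and consider a path whose interior states are distinct members of $Z$. The terms in $\phi$ from (5) telescope, and $|\phi|\le m$. So the absolute value of the path's log likelihood ratio is at most
$$\sum_{s\in Z}r(s)+O(m).\tag{7}$$

Consider the intervals $(a,a+m^2]$ with $a=\min\lambda+lm^2$, $l=0,1,\dots$, and $a+m^2<\max\lambda$. For one such interval, let $Z$ be the set of states with $\lambda$ in it. Call the interval *good* if $|Z|\le m^3$, the restart state is not in $Z$, and no register of a state in $Z$ has a period of at most $m/2$. At most $2^{1+m/2}$ words have such a period. So the number of other intervals is at most $M/m^3+1+2KM2^{-m/2}$, and their total length is $O(M/m)$.

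Fix a good interval and a state $z\in Z$. A nonempty loop from $z$ within $Z$ must select some action more than $m/2$ times, because a register restored after $t\le m/2$ shifts has period $t$. The first $\lfloor m/2\rfloor$ rewards of that action form a suffix of its register in some state of $Z$. Thus, in either environment, the probability of returning to $z$ within $Z$ is at most
$$\zeta=Km^3(1-\delta)^{\lfloor m/2\rfloor}.$$

We now erase loops, as in [10]. A path with endpoints outside $Z$ and interior in $Z$ decomposes uniquely into a path with distinct interior states $z_1,z_2,\dots$ and, at each $z_l$, a possibly empty loop within $Z\setminus\{z_1,\dots,z_{l-1}\}$. Summing over the loops multiplies the probability of the reduced path by a factor between 1 and $(1-\zeta)^{-m^3}\le2$. Fix the two endpoints. By (7), the total probabilities of all such paths in the two environments differ by a factor of at most $\exp(H)$, where
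$$H=\sum_{s\in Z}r(s)+O(m).$$

Passages from $\{\lambda\le a\}$ to $\{\lambda>a+m^2\}$ alternate with passages back. The two kinds therefore have a common stationary rate, $J>0$ under $\mu$ and $J'>0$ under $\mu'$. Computing these rates from the upward passages gives $J\le\exp(a+H)J'$. The downward passages give $J\ge\exp(a+m^2-H)J'$. Hence $H\ge m^2/2$, and $\sum_{s\in Z}r(s)\ge m^2/4$ for large $m$.

By (6), the good intervals have total length at most $8\gamma M/\sqrt m$. Adding the other intervals and a final piece of length at most $m^2$ proves the lemma. □

PROOF (of Theorem 3(b)): Both $\rho$ and $\rho'$ have total mass one, so $\min\lambda\le0$. Lemma 8 then gives $\rho'\ge\exp(-9\gamma M/\sqrt m)\rho$.

Apart from the vanishing mass of the restart state, $\rho$ and $\rho'$ are the Abel means of the state distributions of the original finite chains. As $\xi\to0$ they converge to the expected long-run frequencies of the states. Action 1 is optimal under $\mu$ and suboptimal under $\mu'$, so the two errors satisfy
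$$e(\mu')\ge\exp(-9\gamma M/\sqrt m)\,(1-e(\mu)).$$
Either $e(\mu)\ge1/2$, or $e(\mu')$ is at least the stated bound. □
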